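# A SHORT PROOF OF THE CLT FOR HIGH-DIMENSIONAL $R^2$ STATISTICS UNDER A GENERAL INDEPENDENT COMPONENTS MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li and Hong (2024) proved a central limit theorem (CLT) for the $R^2$ statistic under a general independent components model, when the ratio of dimension to sample size tends to a limit in $(0,1)$. This paper gives a short, self-contained proof of their theorem. Exact least squares identities reduce the problem to two conditional moments of a single observation, and these yield a differential equation for the characteristic function. The argument also shows that, with the other assumptions unchanged, the sixth moment conditions can be replaced by uniform integrability of the fourth powers of the latent components, and the upper bound on the number of components can be dropped.

*Key words and phrases:* High dimension, independent components model, leave-one-out, multiple correlation coefficient, Stein's method.

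## 1. Introduction

The squared multiple correlation coefficient $\rho_p^2$ is the share of the variance of a response $y$ that can be explained linearly by $\mathbf x=(x_1,\ldots,x_p)'$:

$$1-\rho_p^2=\min_{\boldsymbol\alpha\in\mathbb R^p}\frac{\operatorname{Var}(y-\boldsymbol\alpha'\mathbf x)}{\operatorname{Var}(y)}.$$

Its sample version, computed from $n$ observations, is the $R^2$ statistic. The Gaussian theory goes back to Fisher (1928), and Anderson (2003) gives an account for fixed $p$.

In the Marčenko–Pastur regime,

$$n\to\infty,\qquad p=p_n\to\infty,\qquad c_n\triangleq p/n\to c\in(0,1),\tag{1.1}$$

the upward bias of $R^2$ does not vanish. Zheng et al. (2014) obtained a CLT for a restricted *independent components* (IC) model, and Guo and Cheng (2022) obtained one for linear regression. Li and Hong (2024) treated the general IC model. Later, Hong et al. (2025) proved asymptotic normality of an adjusted $R^2$ in a model that also covers elliptical populations.

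When the regression error is independent of the covariates, one can condition on the design and apply a CLT for quadratic forms. Dörnemann and Dette (2022) take this route, through martingales, for the diagonal entries of a sample precision matrix with diagonal population covariance. In the general IC model the error is only uncorrelated with the covariates, so this route is not available.

The contribution of this paper is a direct proof of the full theorem of Li and Hong (2024). The residual sum of squares is the sum of the products of errors and residuals, and its degrees of freedom are the sum of one minus the leverages. Subtracting these sums term by term gives the correct centering. Each resulting term is almost centered given the other observations, so Stein's method applies after one observation is deleted.

The proof needs no truncation, martingale CLT, CLT for quadratic forms or limiting spectral distribution. It quotes no theorem of random matrix theory, and the one eigenvalue bound it needs is proved here. These features are the basis for calling it simpler. The online supplements of Li and Hong (2024) and Hong et al. (2025) were not available to me, so no line-by-line comparison with them is made.

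The individual tools are known. The differential equation is the form of Stein's (1972) method due to Tikhomirov (1980), and the deletion step is an approximate Stein coupling in the sense of Chen and Röllin (2010). Leave-one-out analysis of regression under (1.1) appears in El Karoui et al. (2013) and Guo and Cheng (2022). The limit of the leverages is studied by Anatolyev and Yaskov (2017). The eigenvalue bound adapts the barrier method of Batson, Spielman and Srivastava (2012), which was developed for sample covariance matrices by Srivastava and Vershynin (2013), Yaskov (2014), and Chafaï and Tikhomirov (2018). A variational view of that barrier appears in Allen-Zhu, Liao and Orecchia (2015).

Section 2 states the CLT and its extension. Section 3 proves the CLT, and Section 4 proves the extension.

## 2. Main Results

### 2.1. The IC model and the $R^2$ statistic

The data are $n$ independent copies of

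$$\begin{pmatrix}y\\ \mathbf x\end{pmatrix}=\boldsymbol\mu+\mathbf A\mathbf w,\qquad \mathbf A=\begin{pmatrix}\mathbf a_1'\\ \mathbf A_2\end{pmatrix}\in\mathbb R^{(p+1)\times m},$$

where $\mathbf A$ is deterministic of rank $p+1$, and $\mathbf w=(w_1,\ldots,w_m)'$ has independent coordinates with mean zero and variance one. Write $\sigma_{yy}=\mathbf a_1'\mathbf a_1$, $\boldsymbol\sigma_{xy}=\mathbf A_2\mathbf a_1$ and $\boldsymbol\Sigma_{xx}=\mathbf A_2\mathbf A_2'$. Hats denote the corresponding blocks of the sample covariance matrix, centered at the sample mean. Then

$$\rho_p^2=\frac{\boldsymbol\sigma_{xy}'\boldsymbol\Sigma_{xx}^{-1}\boldsymbol\sigma_{xy}}{\sigma_{yy}},\qquad R^2=\frac{\hat{\boldsymbol\sigma}_{xy}'\hat{\boldsymbol\Sigma}_{xx}^{-1}\hat{\boldsymbol\sigma}_{xy}}{\hat\sigma_{yy}}.$$

The proof shows that $R^2$ is defined with probability tending to one. Put

$$\mathbf a=\frac{\mathbf a_1}{\sqrt{\sigma_{yy}}},\qquad \mathbf B=\boldsymbol\Sigma_{xx}^{-1/2}\mathbf A_2,\qquad \mathbf b=\mathbf B'\mathbf B\mathbf a,\qquad \mathbf u=\frac{\mathbf a-\mathbf b}{\sqrt{1-\rho_p^2}}.$$

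Let $\|\cdot\|$ denote the Euclidean or spectral norm. Since $\mathbf B\mathbf B'=\mathbf I$ and $\|\mathbf b\|^2=\rho_p^2<1$,

$$\|\mathbf a\|=\|\mathbf u\|=1,\qquad \mathbf B\mathbf u=\mathbf 0,\qquad \mathbf a'\mathbf u=\sqrt{1-\rho_p^2}.\tag{2.1}$$

### 2.2. CLT for the $R^2$ statistic

Write $\kappa_i=\mathbb E w_i^4-3$, $\gamma=1-c$ and $\gamma_n=1-c_n$. In this notation, the assumptions of Li and Hong (2024) read as follows.

**Assumption 1.** *Condition (1.1) holds, and $m=m_n$ satisfies $\limsup m/n<1$.*

**Assumption 2.** *$\sup_i\mathbb E w_i^6<\infty$, and $\sup_i\mathbb E\{w_i^6I(|w_i|\ge\delta n^{1/3})\}\to0$ for every $\delta>0$.*

**Assumption 3.** *$\rho_p\to\rho\in[0,1)$, and $\sum_{i=1}^m\kappa_i a_i^{5-k}b_i^{k-1}\to\zeta_k$ for $k=1,\ldots,5$.*

**Theorem 1** (Li and Hong (2024))**.** *Under Assumptions 1 to 3,*

$$\sqrt n\{R^2-c_n-(1-c_n)\rho_p^2\}\to N\{0,\sigma^2(c,\rho^2)\}\tag{2.2}$$

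*in distribution, where $\sigma^2=\sigma_1^2+\sigma_2$ and*

$$\begin{aligned}
\sigma_1^2(c,x)&=2(c+\gamma x)^2+4(\gamma x^2-2\gamma x-c)(c+\gamma x-\tfrac12),\\
\sigma_2(c,x)&=h_1-2(c+\gamma x)h_2+(c+\gamma x)^2\zeta_1,\\
h_1&=c^2\zeta_1+4c\gamma\zeta_2+2(2-3c)\gamma\zeta_3-4\gamma^2\zeta_4+\gamma^2\zeta_5,\\
h_2&=c\zeta_1+2\gamma\zeta_2-\gamma\zeta_3.
\end{aligned}$$

The proof never uses the bound on $m/n$, and it uses sixth moments only to check uniform integrability. This leads to an extension.

**Theorem 2.** *Suppose that (1.1) and Assumption 3 hold, and that the variables $w_i^4$ are uniformly integrable. Then (2.2) holds for any sequence $m=m_n\ge p+1$.*

**Remark 1.** Li and Hong (2024, Remark 1) impose sixth moments in exchange for removing the condition $\max_i|a_i|\to0$ of Zheng et al. (2014). By Theorem 2, under (1.1) and Assumption 3, identically distributed components with a finite fourth moment need neither condition.

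## 3. Proof of Theorem 1

Throughout, $C$ denotes a constant that does not depend on $n$, and $d=p+1$. The $R^2$ statistic is unchanged by invertible affine transformations of the response or of the covariates. We may therefore standardize both and include the intercept among the covariates. From now on,

$$y_j=\mathbf a'\mathbf w_j,\qquad \mathbf x_j=\begin{pmatrix}1\\ \mathbf B\mathbf w_j\end{pmatrix}\in\mathbb R^d,\qquad \epsilon_j=\mathbf u'\mathbf w_j,\qquad j=1,\ldots,n.$$

The index $j$ is omitted when $j=n$. By (2.1), $\mathbb E\mathbf x\mathbf x'=\mathbf I$, $\mathbb E\epsilon\mathbf x=\mathbf 0$ and $\mathbb E\epsilon^2=\mathbb Ey^2=1$.

### 3.1. Quadratic forms and the smallest eigenvalue

For deterministic $m\times m$ matrices $\mathbf M$ and $\mathbf N$, with $\mathbf M$ symmetric, direct expansion gives

$$\operatorname{Cov}(\mathbf w'\mathbf M\mathbf w,\mathbf w'\mathbf N\mathbf w)=2\operatorname{tr}(\mathbf M\mathbf N)+\sum_i\kappa_iM_{ii}N_{ii}.\tag{3.1}$$

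In particular, $\mathbb E(\mathbf s'\mathbf w)^4\le C\|\mathbf s\|^4$. If $\mathbf M$ is a symmetric $d\times d$ matrix, then $\mathbf x'\mathbf M\mathbf x$ equals a constant plus $2\mathbf l'\mathbf w+\mathbf w'\tilde{\mathbf M}\mathbf w$, where $\|\mathbf l\|,\|\tilde{\mathbf M}\|\le\|\mathbf M\|$ and $\operatorname{tr}\tilde{\mathbf M}^2\le\operatorname{tr}\mathbf M^2$. Apply the Cauchy–Schwarz inequality to the linear part and (3.1) to the quadratic part. For every deterministic $\mathbf v\in\mathbb R^m$, this gives

$$\operatorname{Var}(\mathbf x'\mathbf M\mathbf x)\le C\operatorname{tr}\mathbf M^2,\qquad |\operatorname{Cov}(\mathbf x'\mathbf M\mathbf x,\ \epsilon\,\mathbf v'\mathbf w)|\le C\|\mathbf M\|\|\mathbf v\|.\tag{3.2}$$

The following lemma omits two observations, so that it can be used after deletions.

**Lemma 1.** *Let $\lambda_n$ be the smallest eigenvalue of $\sum_{j\le n-2}\mathbf x_j\mathbf x_j'$. There is $\delta>0$ such that $\mathrm P(\lambda_n\le\delta n)\le e^{-\delta n}$ for all large $n$.*

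**Proof.** Since $c<1$, we can fix $\phi>0$ so large that $\theta\triangleq(2+\phi)^{-1}-c(\phi^{-1}+\phi^{-2})>0$. Put $L=d\phi^{-2}e^{-\phi}$, and for symmetric $\mathbf M$ define

$$\Psi(\mathbf M)=\max_{\ell<\lambda_{\min}(\mathbf M)}\left[\ell-L\exp\{\operatorname{tr}(\mathbf M-\ell\mathbf I)^{-1}\}\right].$$

Then $\Psi(\mathbf M)\le\lambda_{\min}(\mathbf M)$, and the choice $\ell=-d/\phi$ gives $\Psi(\mathbf 0)\ge-d(\phi^{-1}+\phi^{-2})$.

The derivative of the bracket in $\ell$ decreases from $1$ to $-\infty$, so there is a unique maximizer. At that point, $\mathbf H=(\mathbf M-\ell\mathbf I)^{-1}$ satisfies $Le^{\operatorname{tr}\mathbf H}\operatorname{tr}\mathbf H^2=1$. Hence $\operatorname{tr}\mathbf H^2\le1/L\le C/n$. Moreover, $(\operatorname{tr}\mathbf H)^2\le d\operatorname{tr}\mathbf H^2=\phi^2e^{\phi-\operatorname{tr}\mathbf H}$, which forces $\operatorname{tr}\mathbf H\le\phi$.

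Now add $\mathbf x\mathbf x'$ to a deterministic $\mathbf M$ and keep the same $\ell$. By the Sherman–Morrison formula, the trace falls by $q=\mathbf x'\mathbf H^2\mathbf x/(1+\mathbf x'\mathbf H\mathbf x)$. Since $1-e^{-q}\ge q/(1+q)$,

$$\Psi(\mathbf M+\mathbf x\mathbf x')-\Psi(\mathbf M)\ge\frac{1-e^{-q}}{\operatorname{tr}\mathbf H^2}\ge\frac{X}{1+Y},\qquad X=\frac{\mathbf x'\mathbf H^2\mathbf x}{\operatorname{tr}\mathbf H^2},\quad Y=\mathbf x'(\mathbf H+\mathbf H^2)\mathbf x.$$

Here $\mathbb EX=1$ and $\mathbb EY\le\phi+C/n$. By (3.2), $\mathbb EX^2\le C_0$ for a constant $C_0$, and $\operatorname{Var}Y\le C/n$. Thus $\mathbb E(XY)\le\phi+1$ for large $n$, uniformly in $\mathbf M$, and the Cauchy–Schwarz inequality gives

$$\mathbb E\frac X{1+Y}\ge\frac{(\mathbb EX)^2}{\mathbb E\{X(1+Y)\}}\ge\frac1{2+\phi}.$$

Take $t=\theta/(2C_0)$. Because $e^{-z}\le1-z+z^2$ for $z\ge0$, we get $\mathbb Ee^{-tX/(1+Y)}\le\exp\{-t/(2+\phi)+t\theta/2\}$. Adding the observations one at a time, conditionally on the earlier ones, yields

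$$\mathbb Ee^{-t\lambda_n}\le\exp\left\{-t\Psi(\mathbf 0)-(n-2)t\left(\frac1{2+\phi}-\frac\theta2\right)\right\}\le e^{-nt\{\theta/2+o(1)\}}.$$

Markov's inequality at the level $\theta n/4$ completes the proof. $\square$

### 3.2. Reduction to a residual sum of squares

Let $V=\sum_j(y_j-\bar y)^2$ and $Q_0=\min_{\boldsymbol\alpha}\sum_j(\epsilon_j-\boldsymbol\alpha'\mathbf x_j)^2$. By Chebyshev's inequality, $V=\sum_jy_j^2+O_P(1)$ and $V/n\to1$ in probability. So $V>0$ and $\lambda_n>0$ with probability tending to one. On this event $R^2$ is defined. Since $y_j-(1-\rho_p^2)^{1/2}\epsilon_j=\mathbf b'\mathbf w_j$ is a linear function of $\mathbf x_j$,

$$1-R^2=(1-\rho_p^2)\,Q_0/V.$$

To avoid singular matrices, replace $Q_0$ by

$$Q=\min_{\boldsymbol\alpha}\Big\{\sum_{j=1}^n(\epsilon_j-\boldsymbol\alpha'\mathbf x_j)^2+\|\boldsymbol\alpha\|^2\Big\}.\tag{3.3}$$

The minimizer in $Q_0$ has squared norm at most $\lambda_n^{-1}\sum_j\epsilon_j^2=O_P(1)$. Substituting it in (3.3) gives $0\le Q-Q_0=O_P(1)$. Consequently,

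$$\sqrt n(R^2-c_n-\gamma_n\rho_p^2)=-\frac{1-\rho_p^2}{V/n}\{T+o_P(1)\},\qquad T\triangleq\frac1{\sqrt n}\Big(Q-\gamma_n\sum_jy_j^2\Big).$$

It therefore suffices to prove that $T\to N(0,\omega)$ in distribution, where $\omega=\sigma^2(c,\rho^2)/(1-\rho^2)^2$.

This variance has a shorter form. Collecting terms in Theorem 1 gives

$$\begin{aligned}\sigma_1^2(c,x)&=(1-x)^2(2c\gamma+4\gamma^2x),\\ \sigma_2(c,x)&=\gamma^2\{x^2\zeta_1-4x\zeta_2+(4+2x)\zeta_3-4\zeta_4+\zeta_5\}.\end{aligned}$$

Also, $(1-\rho_p^2)(u_i^2-a_i^2)=\rho_p^2a_i^2-2a_ib_i+b_i^2$. Squaring this identity and using Assumption 3, we obtain

$$\omega=2c\gamma+4\gamma^2\rho^2+\gamma^2\lim_{n\to\infty}\sum_i\kappa_i(u_i^2-a_i^2)^2.\tag{3.4}$$

### 3.3. Deleting one observation

Let $\mathbf S=\mathbf I+\sum_j\mathbf x_j\mathbf x_j'$, so that $\hat{\boldsymbol\beta}=\mathbf S^{-1}\sum_j\mathbf x_j\epsilon_j$ is the minimizer in (3.3). Put $\hat\epsilon_j=\epsilon_j-\hat{\boldsymbol\beta}'\mathbf x_j$ and $g_j=1-\mathbf x_j'\mathbf S^{-1}\mathbf x_j$. These definitions give

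$$\sum_jg_j=n\gamma_n-1+\operatorname{tr}\mathbf S^{-1},\qquad \sum_j\mathbf x_j\hat\epsilon_j=\hat{\boldsymbol\beta},\qquad Q=\sum_j\hat\epsilon_j^2+\|\hat{\boldsymbol\beta}\|^2=\sum_j\epsilon_j\hat\epsilon_j.\tag{3.5}$$

Let $\mathbf G$, $\boldsymbol\beta$ and $Q_-$ be the versions of $\mathbf S^{-1}$, $\hat{\boldsymbol\beta}$ and $Q$ computed from the first $n-1$ observations. Let $\mathbb E_-$ denote expectation given those observations, and let $r=\epsilon-\boldsymbol\beta'\mathbf x$ be the error in predicting the last one. The objective in (3.3) equals $Q_-+(\boldsymbol\alpha-\boldsymbol\beta)'\mathbf G^{-1}(\boldsymbol\alpha-\boldsymbol\beta)+(\epsilon-\boldsymbol\alpha'\mathbf x)^2$. Together with the Sherman–Morrison formula, this gives the usual updates

$$\begin{gathered}g=\frac1{1+\mathbf x'\mathbf G\mathbf x}\in(0,1],\qquad \mathbf S^{-1}=\mathbf G-g\,\mathbf G\mathbf x\mathbf x'\mathbf G,\\ \hat{\boldsymbol\beta}=\boldsymbol\beta+gr\,\mathbf G\mathbf x,\qquad \hat\epsilon=gr,\qquad Q=Q_-+gr^2.\end{gathered}\tag{3.6}$$

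Since $\epsilon$ and $\mathbf x$ are uncorrelated,

$$\mathbb E_-(\epsilon r)=1,\qquad \mathbb E_-(\mathbf xr)=-\boldsymbol\beta,\qquad \mathbb E_-r^2=1+\|\boldsymbol\beta\|^2.\tag{3.7}$$

Separate the intercept by writing $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_*')'$, and put $\mathbf v=\mathbf u-\mathbf B'\boldsymbol\beta_*$ and $\tilde r=\mathbf v'\mathbf w$. Then $r=\tilde r-\beta_0$, $\mathbf u'\mathbf v=1$ and $\|\mathbf v\|^2=1+\|\boldsymbol\beta_*\|^2$.

Put $\Delta=\mathbf x'\mathbf G\mathbf x-\operatorname{tr}\mathbf G$. We have $\|\mathbf S^{-1}\|\le\|\mathbf G\|\le(1+\lambda_n)^{-1}$. Hence Lemma 1 and (3.2) give, for every fixed $k\ge1$,

$$\mathbb E\|\mathbf G\|^k=O(n^{-k}),\qquad \mathbb E\operatorname{tr}\mathbf S^{-1}=O(1),\qquad \mathbb E\Delta^2+\mathbb E\|\mathbf G\mathbf x\|^2\le C\,\mathbb E\operatorname{tr}\mathbf G^2=O(n^{-1}).\tag{3.8}$$

From $0\le Q_-=\sum_{j<n}\epsilon_j^2-\boldsymbol\beta'\mathbf G^{-1}\boldsymbol\beta$, we get

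$$\|\boldsymbol\beta\|^2\le\|\mathbf G\|\sum_{j<n}\epsilon_j^2.\tag{3.9}$$

The same bound for the full sample, with the Cauchy–Schwarz inequality, gives $\mathbb E\|\hat{\boldsymbol\beta}\|^2=O(1)$.

Under Assumption 2, expanding the power shows that $\mathbb E(\mathbf s'\mathbf w)^6\le C\|\mathbf s\|^6$. Thus $y$ and $\epsilon$ are bounded in $L^6$. By (3.8), (3.9) and Hölder's inequality, $\|\boldsymbol\beta\|$ is bounded in $L^5$. So is $\tilde r$, because $\mathbb E_-|\tilde r|^5\le C\|\mathbf v\|^5$. Therefore,

$$\text{the fourth powers of }\ y,\ \epsilon,\ \|\boldsymbol\beta\|,\ \|\mathbf v\|,\ \tilde r,\ r\ \text{ are uniformly integrable in }n.\tag{3.10}$$

This is the only use of moments of $w_i$ beyond the fourth.

Each of the three identities in (3.5) now yields one limit. No rate of convergence is needed.

**Lemma 2.** *In probability:*

*(i) $g\to\gamma$;*

*(ii) $\mathbf s'\boldsymbol\beta\to0$ for every deterministic sequence $\mathbf s=\mathbf s_n\in\mathbb R^d$ with $\|\mathbf s\|\le1$;*

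*(iii) $1+\|\boldsymbol\beta\|^2\to1/\gamma$.*

**Proof.** Let $\eta_1,\ldots,\eta_n$ be statistics that are permuted along with the observations, and let $Z$ be a symmetric function of the observations. Suppose that $\eta=\eta_n$ is uniformly integrable, that the average $\bar\eta$ tends to zero in $L^1$, and that $\mathbb E_-\eta=Z+o_P(1)$. Then, using exchangeability in the third equality,

$$\mathbb E\{(\mathbb E_-\eta)\tanh(\mathbb E_-\eta)\}=\mathbb E\{\eta\tanh(\mathbb E_-\eta)\}=\mathbb E(\eta\tanh Z)+o(1)=\mathbb E(\bar\eta\tanh Z)+o(1)\to0.$$

As $z\tanh z$ vanishes at zero and is strictly increasing in $|z|$, both $\mathbb E_-\eta$ and $Z$ tend to zero in probability.

We apply this three times. In each case $\bar\eta\to0$ in $L^1$ by (3.5), and $\eta$ is uniformly integrable by (3.10) and $0<g\le1$. By (3.6) and (3.8), $\operatorname{tr}\mathbf G-\operatorname{tr}\mathbf S^{-1}$ and $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|$ are $o_P(1)$.

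(i) Take $\eta_j=g_j-\gamma$ and $Z=(1+\operatorname{tr}\mathbf S^{-1})^{-1}-\gamma$. Since $|g-(1+\operatorname{tr}\mathbf G)^{-1}|\le|\Delta|$, both $\eta$ and $\mathbb E_-\eta$ equal $Z+o_P(1)$. Hence $g\to\gamma$. By (3.10), it follows that $\hat\epsilon-\gamma r\to0$ in $L^4$.

(ii) Take $\eta_j=(\mathbf s'\mathbf x_j)\hat\epsilon_j$. By (i) and (3.7), $\mathbb E_-\eta=-\gamma\mathbf s'\boldsymbol\beta+o_P(1)$, so the argument applies with $Z=-\gamma\mathbf s'\hat{\boldsymbol\beta}$.

(iii) Take $\eta_j=\hat\epsilon_j^2-\epsilon_j\hat\epsilon_j$. By (i) and (3.7), $\mathbb E_-\eta=\gamma^2(1+\|\boldsymbol\beta\|^2)-\gamma+o_P(1)$, so the argument applies with $Z=\gamma^2(1+\|\hat{\boldsymbol\beta}\|^2)-\gamma$. $\square$

### 3.4. Asymptotic normality

Put $U_j=\epsilon_j\hat\epsilon_j-g_j-\gamma_n(y_j^2-1)$. By (3.5),

$$T=\frac1{\sqrt n}\sum_jU_j+\frac{\operatorname{tr}\mathbf S^{-1}-1}{\sqrt n},\tag{3.11}$$

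and the last term tends to zero in $L^1$. By (3.6),

$$U=g(\epsilon r-1)-\gamma_n(y^2-1),\qquad T=T_-+\frac D{\sqrt n},\qquad D\triangleq gr^2-\gamma_ny^2,$$

where $T_-=n^{-1/2}(Q_--\gamma_n\sum_{j<n}y_j^2)$ does not involve the last observation. By (3.10), $U^2$ and $D^2$ are uniformly integrable, and hence so is $UD$.

**Lemma 3.** *In $L^1$, $\sqrt n\,\mathbb E_-U\to0$ and $\mathbb E_-(UD)\to\omega$.*

**Proof.** Put $\xi=\epsilon r-1$ and $\tilde\xi=\epsilon\tilde r-1$. Both have conditional mean zero. Lemma 2 gives $g\to\gamma$ and $\beta_0\to0$ in probability. By (3.10),

$$g\xi-\gamma\tilde\xi\to0,\qquad U-\gamma(\epsilon\tilde r-y^2)\to0,\qquad D-\gamma(\tilde r^2-y^2)\to0\qquad\text{in }L^2.\tag{3.12}$$

Multiply the identity $g(1+\operatorname{tr}\mathbf G+\Delta)=1$ by $\xi$ and apply $\mathbb E_-$. Since $\mathbb E_-U=\mathbb E_-(g\xi)$, the result is

$$(1+\operatorname{tr}\mathbf G)\,\mathbb E_-U=-\mathbb E_-(\Delta g\xi).$$

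By (3.2), $|\mathbb E_-(\Delta\tilde\xi)|\le C\|\mathbf G\|\|\mathbf v\|$. Hence (3.8) and (3.12) give

$$\mathbb E|\mathbb E_-U|\le C\,\mathbb E(\|\mathbf G\|\|\mathbf v\|)+\{\mathbb E\Delta^2\ \mathbb E(g\xi-\gamma\tilde\xi)^2\}^{1/2}=O(n^{-1})+o(n^{-1/2}).$$

This proves the first claim.

For the second, uniform integrability makes it enough to prove convergence in probability. Note that $\mathbb E_-(\epsilon\tilde r-y^2)=0$. Use (3.12), and apply (3.1) conditionally with $\mathbf M=\mathbf v\mathbf v'-\mathbf a\mathbf a'$ and $\mathbf N=\mathbf u\mathbf v'-\mathbf a\mathbf a'$:

$$\mathbb E_-(UD)=2\gamma^2\{\|\mathbf v\|^2-(\mathbf a'\mathbf u)(\mathbf a'\mathbf v)-(\mathbf a'\mathbf v)^2+1\}+\gamma^2\sum_i\kappa_i(u_iv_i-a_i^2)(v_i^2-a_i^2)+o_P(1).$$

By Lemma 2, $\|\mathbf v\|^2\to1/\gamma$ and $\mathbf a'(\mathbf v-\mathbf u)\to0$ in probability. By (2.1), the first term therefore tends to $2\gamma^2(1/\gamma-1+2\rho^2)=2c\gamma+4\gamma^2\rho^2$.

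In view of (3.4), it remains to replace $v_i$ by $u_i$ in the sum. We have

$$(u_iv_i-a_i^2)(v_i^2-a_i^2)-(u_i^2-a_i^2)^2=(v_i-u_i)\{u_i(v_i^2+u_iv_i+u_i^2)-a_i^2(v_i+2u_i)\}.$$

Let $J^2=\sum_i(u_i^2+a_i^2)(v_i-u_i)^2$. Both $|u_i(v_i-u_i)|$ and $|a_i(v_i-u_i)|$ are at most $J$, and $\|\mathbf v\|\ge1$. So the replacement changes the sum by at most $CJ\|\mathbf v\|^2$.

Each $v_i-u_i$ has the form $\mathbf s'\boldsymbol\beta$ with $\|\mathbf s\|\le1$. Apply Lemma 2(ii) and (3.10), choosing for each $n$ the index that maximizes $\mathbb E(v_i-u_i)^2$. This gives $\mathbb EJ^2\le2\max_i\mathbb E(v_i-u_i)^2\to0$, so the change is $o_P(1)$. $\square$

**Proof of Theorem 1.** Let $\varphi_n(t)=\mathbb Ee^{\mathrm itT}$, which is differentiable because $0\le Q\le\sum_j\epsilon_j^2$. All error terms below are uniform for $t$ in a bounded interval. By (3.11) and exchangeability,

$$\varphi_n'(t)=\mathrm i\,\mathbb E(Te^{\mathrm itT})=\mathrm i\sqrt n\,\mathbb E\big(Ue^{\mathrm itT_-}e^{\mathrm itD/\sqrt n}\big)+o(1).$$

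Replacing $e^{\mathrm itD/\sqrt n}$ by $1+\mathrm itD/\sqrt n$ causes an error of at most $2|t|\,\mathbb E\{|UD|\min(1,|tD|/\sqrt n)\}$. This tends to zero by uniform integrability. Lemma 3 and $\mathbb E|T-T_-|\to0$ now give

$$\varphi_n'(t)=\mathrm i\,\mathbb E\big(e^{\mathrm itT_-}\sqrt n\,\mathbb E_-U\big)-t\,\mathbb E\big\{e^{\mathrm itT_-}\mathbb E_-(UD)\big\}+o(1)=-\omega t\varphi_n(t)+o(1).$$

Thus the derivative of $e^{\omega t^2/2}\varphi_n(t)$ tends to zero uniformly on bounded intervals. Since $\varphi_n(0)=1$, we obtain $\varphi_n(t)\to e^{-\omega t^2/2}$. By Lévy's continuity theorem, $T\to N(0,\omega)$ in distribution, and (2.2) follows from Section 3.2. $\square$

## 4. Proof of Theorem 2

Apart from the derivation of (3.10), Section 3 uses only (1.1), Assumption 3 and $\sup_i\mathbb Ew_i^4<\infty$. None of its constants depends on $m$. It therefore suffices to prove (3.10) under the new hypothesis.

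First, the variables $(\mathbf s'\mathbf w)^4$, over all $n$ and all unit vectors $\mathbf s$, are uniformly integrable. To see this, write $\mathbf w=\mathbf w^{(1)}+\mathbf w^{(2)}$, where $w_i^{(1)}$ is $w_iI(|w_i|\le K)$ minus its mean. Expanding the powers gives

$$\mathbb E(\mathbf s'\mathbf w^{(1)})^6\le CK^6,\qquad \mathbb E(\mathbf s'\mathbf w^{(2)})^4\le C\sup_i\mathbb E\{w_i^4I(|w_i|>K)\}.$$

For fixed $K$, the first part has uniformly integrable fourth powers. The second part is uniformly small in $L^4$ when $K$ is large. This proves the claim, which covers $y$ and $\epsilon$.

Next, let $X,Y\ge0$ range over a family in which $X$ is uniformly integrable and $\mathbb E\{YI(Y>K)\mid X\}\le\psi(K)$. Here $\psi$ is a fixed finite function on $[0,\infty)$ that vanishes at infinity. Then the products $XY$ are uniformly integrable, because

$$\mathbb E\{XYI(XY>K^2)\}\le\psi(0)\,\mathbb E\{XI(X>K)\}+\psi(K)\,\mathbb EX.\tag{4.1}$$

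For $j<n$, let $\mathbf G_j$ be the version of $\mathbf G$ that also omits observation $j$. It is independent of $\epsilon_j$, it satisfies $\|\mathbf G\|\le\|\mathbf G_j\|$, and every moment of $n\|\mathbf G_j\|$ is bounded by Lemma 1. By (3.9) and the Cauchy–Schwarz inequality,

$$\|\boldsymbol\beta\|^4\le\frac1n\sum_{j<n}(n\|\mathbf G_j\|)^2\epsilon_j^4.$$

The summands are uniformly integrable by (4.1), and averaging preserves this property. This covers $\|\boldsymbol\beta\|$ and hence $\|\mathbf v\|$. Finally, (4.1) with $X=\|\mathbf v\|^4$ and $Y=(\mathbf v'\mathbf w/\|\mathbf v\|)^4$ covers $\tilde r$, and hence $r=\tilde r-\beta_0$. $\square$
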